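# STOCHASTIC CONVEX PROGRAMMING: SINGULAR MULTIPLIERS OF FINITE TYPE AND POINTWISE KUHN-TUCKER CONDITIONS

Claude

*Autonomous unpublished manuscript*

The extended dual problem of Rockafellar and Wets, whose variables lie in $(\mathscr L^\infty)^*$, is examined for $N$-stage convex programs with finite-dimensional, essentially bounded decisions, summable costs, and constraint functions bounded in the random element. When its value is finite, each of its extreme solutions is shown to consist of summable functions attached to a finite tree of ideal scenarios. For a strictly feasible program with finite value, the dual maximum is therefore attained in this explicit class, without relatively complete recourse. The number of ideal scenarios required is bounded in terms of the dimensions of the decisions alone, and the bounds are sharp. For two stages, $n_1$ ultrafilters suffice, where $n_1$ is the dimension of the first decision. Optimality in a strictly feasible program is then characterized by Kuhn-Tucker conditions that involve only measurable functions.

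**1. Introduction.** In [1], Rockafellar and Wets associated with a two-stage convex stochastic program a dual problem admitting singular multipliers. The present paper determines how simple these multipliers can be taken to be. Any number $N\ge2$ of stages is allowed. The problem, denoted by **P**, is to minimize

$$I(x)=\sum_{t=1}^N\int_S f_{t0}(s,x^t(s))\,\sigma(ds) \tag{1.1}$$

over $x=(x_1,\dots,x_N)$ with $x_t\in\mathscr L^\infty_{n_t}(\Sigma_t)$, subject almost surely to

$$x_t(s)\in C_t,\qquad t=1,\dots,N, \tag{1.2}$$

$$f_t(s,x^t(s))\le0,\qquad t=1,\dots,N. \tag{1.3}$$

The probability space $(S,\Sigma,\sigma)$ carries a filtration $\{\emptyset,S\}=\Sigma_1\subset\dots\subset\Sigma_N=\Sigma$. We write $x^t=(x_1,\dots,x_t)$, $d_t=n_1+\dots+n_t$ and $f_t=(f_{t1},\dots,f_{tm_t})$. Each $C_t\subset R^{n_t}$ is a nonempty closed convex set, and each $f_{ti}(s,\cdot)$ is a finite convex function on $R^{d_t}$. For fixed $\xi$, the function $f_{ti}(\cdot,\xi)$ is $\Sigma_t$-measurable, summable for $i=0$, and bounded for $i\ge1$. These assumptions are in force throughout. For $N=2$ they are the assumptions of [1]. We call **P** a *staircase problem* if all the $f_{ti}$ depend on $x^t$ only through $(x_{t-1},x_t)$.

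Let $X_0$ be the set of $x$ satisfying (1.2). Let $U=\prod_t\mathscr L^\infty_{m_t}(\Sigma_t)$, with the maximum norm, and let $Y_0$ be the cone of nonnegative functionals $y=(y_1,\dots,y_N)$ in $U^*$. The extended dual $\tilde{\mathbf D}$ is the problem of maximizing over $Y_0$ the function

$$g(y)=\inf_{x\in X_0}L(x,y),\qquad L(x,y)=I(x)+\sum_t y_t\big(f_t(\cdot,x^t(\cdot))\big). \tag{1.4}$$

The problem **P** is *strictly feasible* if some $x\in X_0$ satisfies (1.3) with a negative constant on the right. The main theorem of [1] (Theorem 2 there) states, for $N=2$, that strict feasibility implies $\inf\mathbf P=\max\tilde{\mathbf D}$. It gives no description of the singular part of a maximizer. Accordingly, the optimality conditions of [1, Theorem 3] contain an unspecified singular functional, together with an auxiliary minimization over $\mathscr L^\infty$.

Much of the later work seeks hypotheses that exclude singular parts. Relatively complete recourse serves this purpose in [2], [3] and, for Banach-valued decisions, in [4]. Subregular recourse is used in [5]. Pennanen and Perkkiö [6] establish dual attainment in more general spaces and under weaker qualifications, and then remove the singular parts by an extension of relatively complete recourse. With continuous data and a regularity condition on the distribution, measures can serve as multipliers [7]. Geiersbach and Hintermüller [8] dispense with relatively complete recourse in a Banach space setting, and their conditions again contain general singular functionals.

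We show that, with no hypothesis added, the maximum can be sought in a much smaller class. For $N=2$ the conclusion is that a strictly feasible problem with finite value has an optimal multiplier of the form

$$y_2(u)=\int_S\lambda\cdot u\,d\sigma+\sum_{j=1}^{n_1}\lambda_j\cdot\lim_{\mathscr U_j}u ,$$

where the $\mathscr U_j$ are ultrafilters of the measure algebra and $\lambda_j\in R_+^{m_2}$. For general $N$, an ideal scenario follows the actual observations up to some stage $r$ and then continues in a manner determined by them. At most

$$R_{rt}=d_r\prod_{r<k<t}(1+n_k) \tag{1.5}$$

such continuations are needed at a stage $t>r$. For staircase problems, $R_{rt}$ will instead denote the number

$$R_{rt}=n_rn_{r+1}\cdots n_{t-1}. \tag{1.6}$$

Theorem 1 gives this structure for every extreme solution of $\tilde{\mathbf D}$ when $\sup\tilde{\mathbf D}$ is finite. Theorem 2 is the resulting duality theorem, and Theorem 3 shows that none of the numbers (1.5), (1.6) can be lowered. Theorem 4 gives Kuhn-Tucker conditions free of functionals. The existence of *some* multiplier in $U^*$ for $N$ stages is routine conjugate duality [9]; what is new is its structure.

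Several ideas are borrowed. For two stages, the number $n_1$ is the counterpart of the classical reduction of a convex semi-infinite program to finitely many constraints [10]. The passage to measures on a compact space goes back to Yosida and Hewitt [11]. Testing extremality with densities $1\pm h$ is the method of Douglas [12]. Finite conditional branching is familiar from complete markets in discrete time [13], and conditional atoms were studied in [14]. The adjoint variables of §3 are of the kind introduced in [15], and the iterated supports of §5 imitate the nested distributions of [16].

**2. Ideal scenarios and multipliers of finite type.** A finite convex function is bounded on a cube in terms of its values at the center and the vertices, and this yields a Lipschitz constant on smaller cubes. Hence, on each bounded set, $f_{ti}(s,\cdot)$ has a bound and a Lipschitz constant that are summable in $s$ if $i=0$ and independent of $s$ if $i\ge1$. In particular, the closure $\Theta_t$ of $\{f_t(s,\cdot)\mid s\in S\}$ under locally uniform convergence is a compact metrizable space. We may view $f_t$ as a $\Sigma_t$-measurable map into $\Theta_t$.

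A continuous linear functional on $\mathscr L^\infty(\Sigma_t)$ is *singular* if there are sets $A_j\in\Sigma_t$, decreasing to a null set, such that it annihilates every function vanishing on some $A_j$. Every nonnegative functional is the sum of a nonnegative singular functional and one given by a nonnegative summable function [11].

For $r\le t$, an *$(r,t)$-substitution* is an algebra homomorphism

$$\chi:\mathscr L^\infty(\Sigma_t)\to\mathscr L^\infty(\Sigma_r)$$

that is the identity on $\mathscr L^\infty(\Sigma_r)$. It preserves order, since nonnegative functions are squares, and so it is a contraction. It acts on vectors by components. On a finite scenario tree, a substitution replaces the observations after stage $r$ by values selected on the basis of the earlier ones. A $(1,t)$-substitution is the limit along an ultrafilter of the measure algebra of $\Sigma_t$.

Gleason's theorem [17] states that extremally disconnected compact spaces are projective. The spectrum of $\mathscr L^\infty(\Sigma_r)$ is such a space, which gives the following.

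(G) *A unital homomorphism from a closed unital subalgebra of $\mathscr L^\infty(\Sigma_t)$ into $\mathscr L^\infty(\Sigma_r)$ extends to a homomorphism on $\mathscr L^\infty(\Sigma_t)$.*

PROPOSITION 1. *Let $\chi$ be an $(r,t)$-substitution, and let $\zeta$ be a $\Sigma_t$-measurable map into a compact metric space $V$. There is an almost surely unique $\Sigma_r$-measurable map $\chi\zeta:S\to V$ with*

$$\chi(h\circ\zeta)=h\circ\chi\zeta\quad\text{for all }h\in C(V). \tag{2.1}$$

*If $\zeta$ lies almost surely in a given closed set, so does $\chi\zeta$.*

*Proof.* Embed $V$ in the Hilbert cube and apply $\chi$ to each coordinate of $\zeta$. Then (2.1) holds for polynomials in the coordinates, hence for all continuous functions on the cube. Taking for $h$ the distance to a closed set proves the last assertion, and in particular that $\chi\zeta\in V$. Uniqueness follows from the separability of $C(V)$. ∎

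By uniqueness, $\chi$ commutes with the formation of pairs and with continuous maps. Since evaluation $(\theta,\xi)\mapsto\theta(\xi)$ is continuous, every $x\in X_0$ satisfies

$$\chi\big[f_t(\cdot,x^t(\cdot))\big]=(\chi f_t)(\chi x^t),\qquad \chi x_t\in C_t\quad\text{almost surely}. \tag{2.2}$$

By a *tree* we mean a finite rooted tree with levels $1,\dots,N$ and a distinguished path, the *trunk*, from the root to level $N$. Nodes off the trunk are called *ideal*. The level of a node $\nu$ is $t(\nu)$. Its *origin* $r(\nu)$ is the level of the last trunk node on the path from the root to $\nu$. Thus $r(\nu)=t(\nu)$ exactly on the trunk. We write $\nu\succeq\kappa$ if $\kappa$ is $\nu$ or an ancestor of $\nu$. A *system of substitutions* assigns to each node an $(r(\nu),t(\nu))$-substitution $\chi_\nu$ extending that of its parent. On the trunk, $\chi_\nu$ is the identity.

A multiplier $y\in Y_0$ is *of finite type* if, for some tree and system of substitutions,

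$$y_t(u)=\sum_{t(\nu)=t}\int_S\lambda_\nu\cdot\chi_\nu u\,d\sigma,\qquad t=1,\dots,N. \tag{2.3}$$

Here $\lambda_\nu:S\to R_+^{m_{t(\nu)}}$ must be summable and $\Sigma_{r(\nu)}$-measurable. For each ideal node we also require that

$$a\mapsto\int_S|\lambda_\nu|\,\chi_\nu a\,d\sigma\quad\text{be singular on }\mathscr L^\infty(\Sigma_{r(\nu)+1}), \tag{2.4}$$

where $|\lambda|$ is the sum of the components of $\lambda$. The trunk term in (2.3) is thus the summable part of $y_t$, and the other terms form its singular part.

Let $Y_*$ be the set of multipliers having such a representation in which, for all $r<t$ and almost every $s$, at most $R_{rt}$ nodes of origin $r$ and level $t$ have $\lambda_\nu(s)\ne0$.

**3. Adjoint variables and conditional atoms.** Fix $y\in Y_0$ with $g(y)$ finite. We first express $L(\cdot,y)$ as an ordinary integral.

Identify $\mathscr L^\infty(\Sigma)$ with $C(\Omega)$, where $\Omega$ is its spectrum. The sets of $\Sigma_t$ correspond to an algebra of clopen sets, and we let $\mathscr B_t$ be the $\sigma$-field this algebra generates. The probability $\sigma$ induces a measure $\hat\sigma$ on $\mathscr B_N$. The measure algebra of $(S,\Sigma_t,\sigma)$ is complete and embeds isometrically and densely in that of $(\Omega,\mathscr B_t,\hat\sigma)$, so the two coincide. We use this to identify, modulo null sets, measurable functions on the two spaces with values in a Polish space.

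In particular, $f_{t0}$, as a map into the space of finite convex functions, has a $\mathscr B_t$-measurable version on $\Omega$, which we fix. For the constraint functions and for decisions $x\in X_0$ we use the continuous versions. Evaluation at $\omega\in\Omega$ is a $(1,t)$-substitution. Hence (2.2) shows that $f_t(\omega,x^t(\omega))$ is the continuous version of $f_t(\cdot,x^t(\cdot))$, and that $x_t(\omega)\in C_t$.

Extend each component $y_{ti}$ to a nonnegative functional on $C(\Omega)$, regard it as a measure on $\mathscr B_N$, and put

$$\mu=\hat\sigma+\sum_{t,i}y_{ti}.$$

Relations on $\Omega$ are from now on understood $\mu$-almost everywhere, and $E_t$ denotes conditional expectation given $\mathscr B_t$ under $\mu$. Let $\rho_t$ and $\eta_t$ be the densities of $\hat\sigma$ and $y_t$ relative to $\mu$ on $\mathscr B_t$. Since $\rho_t=E_t\rho_{t+1}$, the sets $Z_t=\{\rho_t=0\}$ may be taken to satisfy

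$$\emptyset=Z_1\subset Z_2\subset\dots\subset Z_N .$$

We have $\hat\sigma(Z_t)=0$, while $\mu$ and $\hat\sigma$ are equivalent on the $\mathscr B_t$-subsets of $\Omega\setminus Z_t$. Moreover,

$$L(x,y)=\sum_t\int\ell_t(\omega,x^t(\omega))\,d\mu,\qquad \ell_t=\rho_tf_{t0}+\eta_t\cdot f_t. \tag{3.1}$$

For $p\in R^{d_t}$, let $p^k\in R^{n_k}$ be the block corresponding to $x_k$.

PROPOSITION 2. *There are $\mu$-summable, $\mathscr B_t$-measurable functions $\alpha_t:\Omega\to R$ and $p_t:\Omega\to R^{d_t}$ such that*

$$\ell_t(\omega,\xi)\ge\alpha_t(\omega)+p_t(\omega)\cdot\xi\quad\text{for all }\xi\in R^{d_{t-1}}\times C_t, \tag{3.2}$$

$$\sum_{t\ge k}E_kp_t^k=0\quad\text{for }k=1,\dots,N, \tag{3.3}$$

$$\sum_t\int\alpha_t\,d\mu=g(y). \tag{3.4}$$

*In a staircase problem, $p_t^k=0$ for $k<t-1$.*

*Proof.* Let $X_\mu$ consist of the $x$ whose components $x_t$ are bounded, $\mathscr B_t$-measurable and $C_t$-valued. Each such $x$ is the almost everywhere limit of a uniformly bounded sequence of simple elements of $X_0$, because the clopen algebras generate the $\mathscr B_t$. By dominated convergence, the infimum of (3.1) over $X_\mu$ is still $g(y)$.

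For $w\in W=\prod_t\mathscr L^\infty_{d_{t-1}}(\Omega,\mathscr B_t,\mu)$, put

$$J(x,w)=\sum_t\int\ell_t(\omega,x^{t-1}+w_t,x_t)\,d\mu,\qquad\psi(w)=\inf_{x\in X_\mu}J(x,w).$$

The function $\psi$ is convex and bounded above near $0$, and $\psi(0)=g(y)$ is finite. It therefore has a subgradient $q\in W^*$ at $0$.

Let $w$ have only its $t$-th component nonzero, and let $A_j\in\mathscr B_t$ decrease to $\emptyset$. For fixed $x\in X_\mu$ and every real $c$,

$$g(y)+c\,q(1_{A_j}w)\le J(x,c1_{A_j}w)\to J(x,0).$$

As $c$ is arbitrary, $q(1_{A_j}w)\to0$. By the Radon-Nikodym theorem, the $t$-th component of $q$ is given by a summable $\mathscr B_t$-measurable function $(p_t^1,\dots,p_t^{t-1})$. Define $p_k^k=-\sum_{t>k}E_kp_t^k$. Then (3.3) holds, and hence

$$\sum_t\int p_t\cdot x^t\,d\mu=0\quad\text{for all }x\in X_\mu. \tag{3.5}$$

As $(x,w)$ varies, the functions $v_t=(x^{t-1}+w_t,x_t)$ range independently over the bounded $\mathscr B_t$-measurable maps into $R^{d_{t-1}}\times C_t$. By (3.5),

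$$g(y)=\inf_{x,w}\{J(x,w)-q(w)\}=\sum_t\inf_{v_t}\int[\ell_t(\omega,v_t)-p_t\cdot v_t]\,d\mu .$$

Let $\alpha_t(\omega)$ be the infimum of $\ell_t(\omega,\xi)-p_t(\omega)\cdot\xi$ over a dense sequence in $R^{d_{t-1}}\times C_t$. Then (3.2) holds by continuity. The minimum over finitely many terms of the sequence is realized by a simple function $v_t$. Monotone convergence therefore shows that the $t$-th infimum above equals $\int\alpha_t\,d\mu$. This proves (3.4). Each $\alpha_t$ has a summable majorant, so (3.4) also makes it summable.

Finally, if $k<t$ and $\ell_t(\omega,\cdot)$ does not depend on the $k$-th block, then (3.2) forces $p_t^k(\omega)=0$. ∎

Now fix $r\le t$. For $B\in\mathscr B_t$, let $B^*=\{E_r1_B>0\}$, the smallest set of $\mathscr B_r$ containing $B$. Call $D\in\mathscr B_t$ *$(r,t)$-thin* if each of its $\mathscr B_t$-subsets has the form $D\cap A$ with $A\in\mathscr B_r$. These are the conditional atoms of [14].

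On a thin set $D$, every real $\mathscr B_t$-measurable function agrees with a $\mathscr B_r$-measurable one, which is unique on $D^*$. Measurable subsets of $D$ are thin. Since $(D\cap A)^*=D^*\cap A$, disjoint subsets $B,B'$ of $D$ have $B^*\cap B'^*$ null.

LEMMA. *Let $D\in\mathscr B_t$, and let $b$ be a summable $\mathscr B_t$-measurable function with $n$ real components. Suppose that $h=0$ is the only bounded $\mathscr B_t$-measurable function vanishing off $D$ with $E_r[hb]=0$. Then $D$ is a disjoint union of $n$ $(r,t)$-thin sets, some of which may be empty.*

*Proof.* We first establish the property

$(H_n)$ for any disjoint $\mathscr B_t$-subsets $B_0,\dots,B_n$ of $D$, the set $\bigcap_jB_j^*$ is null.

Choose a $\mathscr B_r$-measurable unit vector $(c_0,\dots,c_n)$ with $\sum_jc_jE_r[1_{B_j}b]=0$. The hypothesis gives $\sum_jc_j1_{B_j}=0$. So $c_j$ vanishes on $B_j$, hence on $B_j^*$, and $(H_n)$ follows.

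We deduce the conclusion from $(H_n)$ by induction. If $n=0$, then $D$ is null. Let $n\ge1$, and let $B\subset D$ be nonnull. Take the largest $k\le n$ for which $B$ has disjoint subsets $B_1,\dots,B_k$ with $A=\bigcap_jB_j^*$ nonnull. If $B',B''$ partition $B_1\cap A$, maximality makes $B'^*\cap B''^*$ null, so that $B'=B_1\cap A\cap B'^*$. Thus $B$ contains the nonnull thin set $B_1\cap A$.

Take a maximal family of nonnull thin subsets of $D$ whose starred sets are pairwise disjoint. The family is countable, and its union $D_1$ is thin. By the preceding paragraph $D\setminus D_1^*$ is null, so $D_1^*=D^*$. Hence $D\setminus D_1$ satisfies $(H_{n-1})$, and the induction hypothesis applies. ∎

**4. Main results on duality.** The structure theorem requires no constraint qualification.

THEOREM 1. *If $\sup\tilde{\mathbf D}$ is finite, every extreme point of the set of solutions to $\tilde{\mathbf D}$ belongs to $Y_*$.*

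*Proof.* Apply §3 to an extreme solution $y$, and put

$$\gamma_t=\sum_{j\ge t}E_t|\eta_j|,\qquad P_t^k=\sum_{j\ge t}E_tp_j^k\quad(k<t).$$

*Step 1.* We claim that a bounded $\mathscr B_t$-measurable function $h$ must be zero if it vanishes off $Z_t\cap\{\gamma_t>0\}$ and satisfies

$$E_k[hP_t^k]=0\quad\text{for all }k<t. \tag{4.1}$$

We may assume $|h|\le1$. Define $y^\pm\in Y_0$ by replacing the density $\eta_j$ with $(1\pm h)\eta_j$ for every $j\ge t$. For these $j$ we have $h\rho_j=0$. So, for $x\in X_0$,

$$L(x,y^\pm)=\sum_{j<t}\int\ell_j(\omega,x^j)\,d\mu+\sum_{j\ge t}\int(1\pm h)\,\ell_j(\omega,x^j)\,d\mu .$$

By (3.2), (3.4) and (3.5),

$$L(x,y^\pm)\ge g(y)\pm c\pm\sum_{j\ge t}\int h\,p_j\cdot x^j\,d\mu,\qquad c=\sum_{j\ge t}\int h\alpha_j\,d\mu .$$

The terms involving $x_k$ add up to zero, by (4.1) if $k<t$ and by (3.3) if $k\ge t$. Thus $g(y^\pm)\ge g(y)\pm c$. Since $y$ is optimal, $c=0$ and both $y^\pm$ are optimal. Their midpoint is $y$, so $y^\pm=y$. The measure $h\eta_j\,d\mu$ therefore vanishes on an algebra generating $\mathscr B_j$, and $h\eta_j=0$ for $j\ge t$. It follows that $h\gamma_t=0$, and so $h=0$.

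*Step 2.* For $r<t$, let

$$D_{rt}=(Z_{r+1}\setminus Z_r)\cap\{\gamma_t>0\}.$$

These sets decrease in $t$, because $\gamma_t\ge E_t\gamma_{t+1}$. We show by induction on $t$ that $D_{rt}$ is a disjoint union of $(r,t)$-thin sets $D_{rtj}$, $j=1,\dots,R_{rt}$.

Let $h$ be bounded, $\mathscr B_t$-measurable and zero off $D_{rt}$, and suppose that

$$E_r[hP_t^k]=0\quad(k\le r),\qquad E_r[h1_{D_{rkj}}P_t^k]=0\quad(r<k<t,\ j\le R_{rk}). \tag{4.2}$$

Then (4.1) holds for $k\le r$. For $r<k<t$, the function $e=E_k[hP_t^k]$ vanishes off $D_{rk}$. On $D_{rkj}$ it agrees with a $\mathscr B_r$-measurable function $e_j$, and (4.2) gives $e_jE_r1_{D_{rkj}}=0$. Hence $e=0$. Step 1 now yields $h=0$.

The number of scalar equations in (4.2) is $d_r+\sum_{r<k<t}n_kR_{rk}$, which equals (1.5). In a staircase problem $P_t^k=0$ for $k<t-1$, so only the equations with $k=t-1$ need be kept. There are $n_r$ of them if $t=r+1$, and $n_{t-1}R_{r,t-1}$ otherwise, in agreement with (1.6). In both cases the Lemma completes the induction.

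*Step 3.* We construct the tree. Its ideal nodes are the symbols

$$\nu=(r;j_{r+1},\dots,j_t),\qquad r<t\le N,\quad 1\le j_k\le R_{rk}.$$

The parent is obtained by deleting the last index, where $(r;\,)$ stands for the trunk node of level $r$. Put $\Omega_\nu=\bigcap_{k=r+1}^tD_{rkj_k}$ for an ideal node, and $\Omega_\nu=\Omega\setminus Z_t$ for the trunk node of level $t$. Each $\Omega_\nu$ is $(r(\nu),t(\nu))$-thin and lies in the set belonging to its parent. The sets of level $t$ partition the complement of

$$G_t=Z_t\cap\{\gamma_t=0\}. \tag{4.3}$$

Let $\nu$ have origin $r$ and level $t$, and let $a$ be $\mu$-summable and $\mathscr B_t$-measurable. Since $\Omega_\nu$ misses $Z_r$, the measure $A\mapsto\int_{A\cap\Omega_\nu}a\,d\mu$ on $\mathscr B_r$ has a density $M_\nu a$ relative to $\hat\sigma$. We regard this density as a function on $S$. The operator $M_\nu$ is linear and preserves order, and $M_\nu a$ vanishes off

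$$S_\nu=\{M_\nu1>0\}=\Omega_\nu^*.$$

Define the substitutions at ideal nodes by induction on the level. By (G), there is an $(r,t)$-substitution $\chi'$ extending that of the parent. For $b\in\mathscr L^\infty(\Sigma_t)$, let $\chi_\nu b$ be, on $S_\nu$, the unique $\mathscr B_r$-measurable function that agrees with $b$ on $\Omega_\nu$. Off $S_\nu$, let $\chi_\nu b=\chi'b$. By uniqueness and the nesting of the sets $\Omega_\nu$, this is a substitution extending that of the parent. At every node, including those of the trunk,

$$M_\nu(ab)=(M_\nu a)\,\chi_\nu b. \tag{4.4}$$

Put $\lambda_\nu=M_\nu\eta_t$. Since $\eta_t=0$ on $G_t$,

$$y_t(u)=\sum_{t(\nu)=t}\int_{\Omega_\nu}\eta_t\cdot u\,d\mu=\sum_{t(\nu)=t}\int_S\lambda_\nu\cdot\chi_\nu u\,d\sigma,$$

which is (2.3). For an ideal node, the functional (2.4) corresponds to a nonnegative measure on $\mathscr B_{r+1}$ carried by the $\hat\sigma$-null set $Z_{r+1}$. Its summable part is therefore zero, and it is singular.

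Finally, two nodes of origin $r$ and level $t$ with the same last index $j$ have disjoint sets $\Omega_\nu$ inside the thin set $D_{rtj}$. Their sets $S_\nu$ are then disjoint. So almost every $s$ lies in $S_\nu$ for at most $R_{rt}$ nodes of origin $r$ and level $t$. ∎

For $u\in U$, let $\phi(u)$ be the infimum in **P** when the right side of (1.3) is changed to $u_t(s)$. Let $\mathbf 1\in U$ have all components equal to $1$. We say that **P** is *calm* if $\phi(0)$ is finite and there is a constant $c$ with

$$\phi(\delta\mathbf 1)\ge\phi(0)-c\delta\quad\text{for all }\delta>0.$$

THEOREM 2. (a) *If* **P** *is strictly feasible and $\inf\mathbf P>-\infty$, then*

$$\inf\mathbf P=\max_{y\in Y_*}g(y). \tag{4.5}$$

*In this case the solution set of $\tilde{\mathbf D}$ is the weak\* closed convex hull of the solutions lying in $Y_*$, and*

$$\phi'(0;u)=\max\{-y(u)\mid y\in Y_*\text{ solves }\tilde{\mathbf D}\}\quad\text{for all }u\in U. \tag{4.6}$$

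(b) *Whenever $\inf\mathbf P$ is finite, (4.5) holds if and only if* **P** *is calm.*

(c) *If* **P** *is merely feasible, then $\sup\tilde{\mathbf D}=\sup_{y\in Y_*}g(y)$.*

*Proof.* The function $\phi$ is convex and nonincreasing, and (1.4) gives

$$g(y)=\inf_{u\in U}\{\phi(u)+y(u)\}\quad\text{for }y\in Y_0. \tag{4.7}$$

When $\phi(0)$ is finite, it follows that $-\partial\phi(0)$ is the set of $y\in Y_0$ with $g(y)=\inf\mathbf P$.

(b) If (4.5) holds with maximizer $y$, then (4.7) gives calmness with $c=y(\mathbf 1)$. Conversely, calmness gives

$$\phi(u)\ge\phi(\|u\|\mathbf 1)\ge\phi(0)-c\|u\|,$$

so $\partial\phi(0)\ne\emptyset$ by the Hahn-Banach theorem. The solution set of $\tilde{\mathbf D}$ is then the weak\* closed convex set $\Lambda=-\partial\phi(0)$. On $Y_0$ the norm equals $y(\mathbf 1)$. The minimizers of $y(\mathbf 1)$ over $\Lambda$ therefore form a nonempty weak\* compact face of $\Lambda$. This face has an extreme point by the Krein-Milman theorem. That point is extreme in $\Lambda$, so it lies in $Y_*$ by Theorem 1.

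(a) Strict feasibility makes $\phi$ bounded above near $0$. Hence $\partial\phi(0)$ is nonempty and weak\* compact, and $\phi'(0;\cdot)$ is its support function [9]. The compact set $\Lambda$ is the closed convex hull of its extreme points, and each function $y\mapsto-y(u)$ attains its maximum over $\Lambda$ at one of them. All the assertions now follow from Theorem 1.

(c) Let $y\in Y_0$ have $g(y)>-\infty$, and let $\delta>0$. The problem with constraint functions $f_{ti}-\delta$ is strictly feasible. Its dual objective is $g(y)-\delta y(\mathbf 1)$, so its value is finite. By (a), some $y'\in Y_*$ satisfies

$$g(y')\ge g(y')-\delta y'(\mathbf 1)\ge g(y)-\delta y(\mathbf 1).$$

Let $\delta\to0$. ∎

THEOREM 3. *Let $N\ge2$ and positive dimensions $n_1,\dots,n_N$ be given.*

(a) *For each pair $r<t$, there is a strictly feasible linear problem with value $0$ having the following property. In every finite type representation of every solution to $\tilde{\mathbf D}$, the number of nodes of origin $r$ and level $t$ with $\lambda_\nu(s)\neq0$ is almost surely at least (1.5).*

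(b) *There is a strictly feasible linear staircase problem with value $0$ having this property, with the numbers (1.6), for all pairs $r<t$ at once.*

*Proof.* In both examples $C_k=R^{n_k}$. The function $L(\cdot,y)$ is then affine on a linear space, so $g(y)=0$ means that it vanishes identically.

(a) Take independent uniform random variables $\tau\in(0,1)$, $\iota_r\in\{1,\dots,d_r\}$, and $\iota_k\in\{0,\dots,n_k\}$ for $r<k<t$. Let $\Sigma_k$ be trivial for $k\le r$, generated by $\tau,\iota_r,\dots,\iota_{k-1}$ for $r<k\le t$, and equal to $\Sigma_t$ afterwards. Let $e^k_1,\dots,e^k_{n_k}$ be the coordinate vectors of $R^{n_k}$, and let $e_0^k$ be minus their sum. Minimize $-\sum_j(x^r)_j$ under the single constraint, imposed at stage $t$,

$$(x^r)_{\iota_r}+\sum_{r<k<t}e^k_{\iota_k}\cdot x_k-\tau\le0 .$$

Taking all coordinates of $x^r$ equal to $-1$, and the other decisions zero, gives strict feasibility. Conditioning the constraint on $(\tau,\iota_r)$ shows that feasibility implies $x^r\le0$. The value is therefore $0$.

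By Theorem 2, a dual solution has $L(\cdot,y)\equiv0$. This gives

$$y_t(\tau)=0,\qquad y_t(1_{\{\iota_r=j\}})=1,\qquad y_t(a1_{\{\iota_k=i\}})=\frac{y_t(a)}{1+n_k}\quad(a\in\mathscr L^\infty(\Sigma_k),\ r<k<t).$$

So $y_t$ is positive on each cell obtained by prescribing $(\iota_r,\dots,\iota_{t-1})$. The number of cells is (1.5).

Consider the nodes of level $t$ in a representation. Those with origin less than $r$ have $\lambda_\nu=0$ by (2.4), because $\Sigma_r$ is trivial. Those with origin greater than $r$ have $\int\lambda_\nu\tau\,d\sigma=0$, so again $\lambda_\nu=0$. A node of origin $r$ has constant weight and charges at most one cell. This proves (a).

(b) For $k<N$, take independent uniform variables $\tau_k\in(0,1)$ and $\iota_k\in\{1,\dots,n_k\}$. Let $\Sigma_{k+1}$ be generated by $\Sigma_k,\tau_k,\iota_k$. Write $e\cdot x_k$ for the sum of the coordinates of $x_k$. Minimize $-\sum_{k<N}\int e\cdot x_k\,d\sigma$ subject, at stage $k+1$, to

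$$(x_k)_{\iota_k}-e\cdot x_{k+1}-\tau_k\le0,$$

where the term $e\cdot x_N$ is omitted at stage $N$. Constant decisions, chosen backwards in time, give strict feasibility. Backward induction and independence show that feasibility implies $x_k\le0$ for $k<N$, so the value is $0$. With the convention $y_1=0$, a dual solution satisfies $y_{k+1}(\tau_k)=0$ and

$$y_{k+1}(a1_{\{\iota_k=j\}})=y_k(a)+\int a\,d\sigma\quad\text{for }a\in\mathscr L^\infty(\Sigma_k).$$

In a representation, let $y_k^r$ be the sum of the terms of origin $r$ and level $k$. The trunk terms vanish as in (a). Thus

$$\sum_{r\le k}y_{k+1}^r(a1_{\{\iota_k=j\}})=\sum_{r<k}y_k^r(a)+\int a\,d\sigma. \tag{4.8}$$

Count the integral as the $k$-th term on the right. On either side, the $r$-th term is a nonnegative functional of $a$ that is countably additive on $\Sigma_r$ and, if $r<k$, singular on $\Sigma_{r+1}$.

Given $q<k$, choose sets $A_i\in\Sigma_{q+1}$ that decrease to a null set and each carry all the terms with $r\le q$. Replace $a$ by $a1_{A_i}$ and let $i\to\infty$. The terms with $r\le q$ are unchanged, and the others tend to zero. Hence (4.8) holds term by term.

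By iteration, $y_t^r(a1_B)=\int a\,d\sigma$ for every $a\in\mathscr L^\infty(\Sigma_r)$ and every cell $B$ prescribing $(\iota_r,\dots,\iota_{t-1})$. That is,

$$\sum_{r(\nu)=r,\ t(\nu)=t}\lambda_\nu\,\chi_\nu1_B=1\quad\text{almost surely}.$$

For fixed $\nu$, the functions $\chi_\nu1_B$ are indicators of disjoint sets. There are $n_r\cdots n_{t-1}$ cells, so at least that many weights are nonzero at almost every $s$. ∎

**5. Pointwise Kuhn-Tucker conditions.** Substitutions affect the optimality of a given decision only through their action on that decision and on the constraint functions. This action can be described by conditional supports.

Fix a feasible $\bar x$, and let $B_t\subset R^{d_t}$ be a closed ball containing the values of $\bar x^t$. For a compact metric space $V$, let $\mathscr K(V)$ be the compact space of its nonempty closed subsets, with the Hausdorff metric. Define compact spaces $V_t$ and maps $\zeta_t:S\to V_t$ backwards in time by

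$$V_N=\Theta_N\times B_N,\qquad\zeta_N=(f_N,\bar x^N),$$

$$V_t=\Theta_t\times B_t\times\mathscr K(V_{t+1}),\qquad\zeta_t=(f_t,\bar x^t,K_t).$$

Here $K_t(s)$ is the support of a regular conditional distribution of $\zeta_{t+1}$ given $\Sigma_t$. It meets an open set exactly when that set has positive conditional probability, so $\zeta_t$ is $\Sigma_t$-measurable. For $z\in V_t$ with $t<N$, let $K(z)$ denote the last component of $z$.

Given a tree, a family of $\Sigma_{r(\nu)}$-measurable maps $z_\nu:S\to V_{t(\nu)}$ is called *admissible* if $z_\nu=\zeta_{t(\nu)}$ on the trunk and

$$z_\nu(s)\in K(z_{\nu'}(s))\quad\text{almost surely} \tag{5.1}$$

for each ideal node $\nu$ with parent $\nu'$.

PROPOSITION 3. *A family is admissible if and only if $z_\nu=\chi_\nu\zeta_{t(\nu)}$ for some system of substitutions.*

*Proof.* The pair $(\zeta_t,\zeta_{t+1})$ lies almost surely in the closed set $\{(z,v)\mid v\in K(z)\}$. By Proposition 1, so does its image under any substitution. This proves the "if" part.

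For the converse, proceed by induction on the level. Let $\nu$ be an ideal node whose parent $\nu'$ has level $t$, and suppose $\chi_{\nu'}\zeta_t=z_{\nu'}$. Consider the algebra of finite sums

$$b=\sum_ia_i\,h_i(\zeta_{t+1}),\qquad a_i\in\mathscr L^\infty(\Sigma_t),\quad h_i\in C(V_{t+1}).$$

Conditioning on $\Sigma_t$ and using the continuity of the $h_i$, we obtain

$$\max_{v\in K(\zeta_t)}\Big|\sum_ia_ih_i(v)\Big|\le\|b\|\quad\text{almost surely}.$$

The left side is a continuous function of $((a_i),\zeta_t)$. Applying $\chi_{\nu'}$ and then (5.1) gives

$$\Big|\sum_i(\chi_{\nu'}a_i)\,h_i(z_\nu)\Big|\le\|b\|.$$

Thus $b\mapsto\sum_i(\chi_{\nu'}a_i)h_i(z_\nu)$ is a well-defined contractive homomorphism. Extend it by continuity and then by (G). The result is a substitution $\chi_\nu$ that extends $\chi_{\nu'}$ and sends $\zeta_{t+1}$ to $z_\nu$. ∎

Write $\theta_\nu(s,\cdot)$ and $\bar\xi_\nu(s)$ for the first two components of $z_\nu$. Put $\epsilon_\nu=1$ on the trunk and $\epsilon_\nu=0$ at ideal nodes. We say that $\bar x$ satisfies the *pointwise Kuhn-Tucker conditions* if there are a tree, an admissible family, and summable $\Sigma_{r(\nu)}$-measurable functions $\lambda_\nu$ and $\pi_\nu$, with values in $R^{m_{t(\nu)}}$ and $R^{d_{t(\nu)}}$, such that the following hold almost surely.

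(a) *At each node, $\lambda_\nu(s)\ge0$ and $\lambda_\nu(s)\cdot\theta_\nu(s,\bar\xi_\nu(s))=0$.*

(b) *At each node $\nu$, of level $t$, the point $\bar\xi_\nu(s)$ minimizes*

$$\epsilon_\nu f_{t0}(s,\xi)+\lambda_\nu(s)\cdot\theta_\nu(s,\xi)-\pi_\nu(s)\cdot\xi\quad\text{over }\xi\in R^{d_{t-1}}\times C_t .$$

(c) *At each node $\kappa$, of level $k$,*

$$E_\sigma\Big[\sum_{\nu\succeq\kappa}\pi_\nu^k\ \Big|\ \Sigma_{r(\kappa)}\Big]=0 .$$

At an ideal node the sum in (c) is already $\Sigma_{r(\kappa)}$-measurable, so the conditional expectation can be dropped there.

THEOREM 4. *A feasible $\bar x$ satisfies the pointwise Kuhn-Tucker conditions if and only if it solves* **P** *and* **P** *is calm. In that case it can be arranged that, for all $r<t$ and almost every $s$, at most $R_{rt}$ nodes of origin $r$ and level $t$ have $(\lambda_\nu(s),\pi_\nu(s))\ne0$. In particular, the conditions characterize optimality in every strictly feasible problem.*

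*Proof.* Suppose the conditions hold. Take the substitutions given by Proposition 3, and define $y\in Y_0$ by (2.3). Given $x\in X_0$, compare $\bar\xi_\nu$ with $\xi=\chi_\nu x^{t(\nu)}$ in (b), integrate, and sum over the nodes. Using (a), (2.2) and the compatibility of the substitutions, we get

$$L(x,y)-I(\bar x)\ge\sum_\nu\int\pi_\nu\cdot\chi_\nu\big(x^{t(\nu)}-\bar x^{t(\nu)}\big)\,d\sigma=\sum_k\sum_{t(\kappa)=k}\int\chi_\kappa(x_k-\bar x_k)\cdot\sum_{\nu\succeq\kappa}\pi_\nu^k\,d\sigma .$$

The right side is zero by (c). Hence $g(y)\ge I(\bar x)$. By (4.7), $\bar x$ is optimal and **P** is calm.

Conversely, let $\bar x$ be optimal and **P** calm. The proof of Theorem 2(b) supplies an extreme solution $y$ with $g(y)=I(\bar x)$. With the objects constructed in the proof of Theorem 1, set

$$z_\nu=\chi_\nu\zeta_t,\qquad\lambda_\nu=M_\nu\eta_t,\qquad\pi_\nu=M_\nu p_t\qquad(t=t(\nu)).$$

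The family $(z_\nu)$ is admissible by Proposition 3. Both $\lambda_\nu$ and $\pi_\nu$ vanish off $S_\nu$, which gives the asserted count.

We have $g(y)\le L(\bar x,y)\le I(\bar x)$, so equality holds throughout. It follows that $\eta_t\cdot f_t(\omega,\bar x^t)=0$. By (3.4) and (3.5), it also follows that (3.2) is an equality at $\xi=\bar x^t(\omega)$. Thus, for $\xi\in R^{d_{t-1}}\times C_t$,

$$\ell_t(\omega,\xi)-\ell_t(\omega,\bar x^t)\ge p_t\cdot(\xi-\bar x^t). \tag{5.2}$$

Apply $M_\nu$ to these relations. We use (4.4), (2.2), and the identity $M_\nu(\rho_ta)=\epsilon_\nu a$, valid for $\sigma$-summable $\Sigma_t$-measurable $a$. The complementarity relation becomes (a). Inequality (5.2) becomes (b), first for $\xi$ in a countable dense set and then for all $\xi$ by continuity.

To prove (c), observe that $p_t=0$ on the set $G_t$ of (4.3). Indeed, $\ell_j\equiv0$ on $G_t$ for all $j\ge t$, so (3.2) gives $p_j^k=0$ there for $k<j$. Since $G_t\in\mathscr B_t$, (3.3) then gives $p_t^t=0$ on $G_t$ as well.

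Now let $\kappa$ have level $k$. For each $t\ge k$, the sets $\Omega_\nu$ with $\nu\succeq\kappa$ and $t(\nu)=t$ partition $\Omega_\kappa\setminus G_t$. Therefore, for $a\in\mathscr L^\infty(\Sigma_{r(\kappa)})$,

$$\int_Sa\sum_{\nu\succeq\kappa}\pi_\nu^k\,d\sigma=\sum_{t\ge k}\int_{\Omega_\kappa}a\,p_t^k\,d\mu=0,$$

by (3.3) and the $\mathscr B_k$-measurability of $a1_{\Omega_\kappa}$. This is (c).

The last assertion follows because a strictly feasible problem with finite value is calm, by Theorem 2. ∎

For two stages, the singular term in [1, Theorem 3] is thereby replaced by $n_1$ linear inequalities on the first decision.

COROLLARY. *Let $N=2$, let* **P** *be strictly feasible, and let $\Theta\subset\Theta_2$ be the support of the distribution of $s\mapsto f_2(s,\cdot)$. A feasible $\bar x$ is optimal if and only if there exist nonnegative $\bar y_1\in R^{m_1}$ and $\bar y_2\in\mathscr L^1_{m_2}$, a function $p\in\mathscr L^1_{n_1}$, and triples $(\theta_j,\lambda_j,q_j)\in\Theta\times R_+^{m_2}\times R^{n_1}$, $j=1,\dots,n_1$, such that:*

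(i) *$\bar y_1\cdot f_1(\bar x_1)=0$, and $\bar x_1$ minimizes over $C_1$ the function*

$$f_{10}(x_1)+\bar y_1\cdot f_1(x_1)+x_1\cdot\Big(\int_S p\,d\sigma+\sum_jq_j\Big);$$

(ii) *almost surely, $\bar y_2(s)\cdot f_2(s,\bar x_1,\bar x_2(s))=0$, and $(\bar x_1,\bar x_2(s))$ minimizes over $R^{n_1}\times C_2$ the function*

$$f_{20}(s,x_1,x_2)+\bar y_2(s)\cdot f_2(s,x_1,x_2)-p(s)\cdot x_1;$$

(iii) *$\lambda_j\cdot\theta_j(x_1,x_2)\ge q_j\cdot(x_1-\bar x_1)$ on $R^{n_1}\times C_2$, for each $j$.*

*Proof.* In Theorem 4 the ideal nodes have origin $1$, so their data are constant, and $n_1$ of them suffice. Condition (c) at level $2$ says that $\pi_\nu=(p,0)$ on the trunk and $\pi_\nu=(q_j,0)$ at the ideal nodes. The remaining conditions then give (i)–(iii).

Conversely, suppose (i)–(iii) hold. By compactness, each $\theta_j\in\Theta$ is the first component of some point $(\theta_j,(\bar x_1,\xi_j))$ of $K_1$. Feasibility of $\bar x$ gives $\xi_j\in C_2$ and $\theta_j(\bar x_1,\xi_j)\le0$. So (iii) is an equality at $(\bar x_1,\xi_j)$, and (a) and (b) hold at the ideal nodes. With $\pi_\nu=-\int p\,d\sigma-\sum_jq_j$ at the root, the remaining conditions follow from (i) and (ii). ∎
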